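# Visit designs for distribution-free estimation of spatial dependence in functional nonlinear mixed effects models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study functional nonlinear mixed effects models in which each subject has $p$ random coefficient functions and is imaged at only $k$ visits. We ask when the spatial dependence of these functions can be estimated without a parametric model for their law. The link is known, is analytic and satisfies a zero-counting condition that holds for Gompertz, logistic and multi-exponential curves. The random effects are bounded, Hölder continuous in mean and independent of the visit schedules, which form an analytic family of dimension $v$. We prove that all analytic moments of the joint law at $r$ locations are estimable at rates polynomial in the numbers of subjects and grid points if and only if
$$r(p-k)\le v .$$
With freely varying visit times, the threshold for the covariance kernel is therefore $\lceil 2p/3\rceil$ visits. With a random entry age and fixed gaps it is $p$ visits. When the criterion holds, a single convex program attains polynomial rates. When it fails, the minimax risk for almost every product of analytic features decays more slowly than every power of the sample size, even without measurement error.

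**MSC2020 subject classifications:** 62G05, 62G20, 62R10, 44A12.

**Keywords and phrases:** Covariance operator, functional random effect, generalized Radon transform, longitudinal design, minimax rate.

## 1. Introduction

Longitudinal neuroimaging studies record each brain at many locations but at very few ages. Development at one location is commonly described by a nonlinear growth curve whose parameters, such as asymptote, delay and speed, differ between subjects. A main reason for treating the images as functions is to learn how these parameters vary together across the brain. It is thus important to know which designs make this possible.

To be specific, suppose that subject $i=1,\dots,n$ is imaged at times $t_{i,1},\dots,t_{i,k}$ on the grid $s_m=m/M$, $m=1,\dots,M$. Kong, Luo, Xie, Zhu and Zhu [14] proposed the model
$$y_{i,j}(s_m)=f(\phi_i(s_m),t_{i,j})+\varepsilon_{i,j}(s_m),\qquad \phi_i(s)=\beta(s)+b_i(s)\in\mathbb R^p. \tag{1}$$
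Here $f$ is a known link, $\beta(s)=E\phi_i(s)$ is the fixed effect function, and the random effect $b_i$ has covariance kernel $\Sigma^b(s,s')$. Model (1) extends the linear functional mixed models of [10, 11].

The procedure in [14] estimates $\beta$ by a Gaussian likelihood, reconstructs each $b_i$ by local least squares, and takes the empirical covariance of the reconstructions. When $k<p$, the $k$ responses at a location do not determine the $p$ coefficients there. The application in [14] has four coefficients and about 2.4 scans per child, and two of the random effects are set to zero. We ask what can be learned when all coefficients are random, their law is unspecified and $k<p$.

The answer depends on how the visits are scheduled. We write
$$t_{i,j}=\tau_j(x_i),\qquad x_i\in X=[0,1]^v, \tag{2}$$
and call $v$ the dimension of the design. A common schedule has $v=0$. An accelerated longitudinal design, with a random entry age and fixed gaps, has $v=1$. If every visit time varies freely, however slightly, then $v=k$.

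Several lines of work bear on the question. Nonparametric estimation of a random effects law goes back to Mallet [16]; see [23] for algorithms and [15] for a discussion of identifiability. Sontag [21] showed that $2p+1$ generic experiments suffice to identify an individual's identifiable parameters. For links that are linear in the coefficients, recovering their law is a tomography problem, studied for random coefficient regression in [3, 9] and for linear dynamical systems in [24]. Nonlinear links lead to generalized Radon transforms. In the analytic case, uniqueness under the Bolker condition is due to Boman and Quinto [4] and, in great generality, to Mazzucchelli, Salo and Tzou [18]. Logarithmic stability for transforms over lines and hyperplanes with restricted data is proved in [2, 7]. These works do not determine the designs under which $\Sigma^b$ in (1) has a polynomial rate.

We work with analytic links whose curves meet at most $p-1$ times, analytic designs, and bounded random effects that are Hölder continuous in mean and independent of the design. Under these conditions, stated precisely in Section 3, we make three contributions.

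First, if $r(p-k)\le v$, we estimate every analytic moment of the joint law at $r$ locations at a polynomial rate. The support of the random effects need not be small, and no genericity of the link is assumed. The case $r=2$ covers $\Sigma^b$ and its principal components.

Second, if $r(p-k)>v$, then for every such link almost every product of analytic features has minimax risk at least $n^{-o(1)}$. This holds on arbitrarily fine grids and without noise. In particular, covariance can require strictly more visits than fixed effects do.

Third, the parametric rate is available for all analytic moments, on fine enough grids, exactly when $k\ge p$. For $0<r(p-k)\le v$, the minimax Wasserstein rate for the joint law is $1/\log n$ when $M$ grows at least like a power of $n$.

The criterion has a simple reading. Each location is short of $p-k$ observations. Moving a visit slightly reveals, at the population level, one linear combination of the time derivatives of the curves. All locations share the same visit times, so they must also share these $v$ additional pieces of information. For linear links and $v=k$, the corresponding dimension count is the non-defectivity of Grassmann secant varieties of curves [8].

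Section 2 describes the estimator and Section 3 states the results. Section 4 applies them to standard growth curves and designs. All proofs of the theorems are in the Appendix.

## 2. Methodology

### 2.1. Estimation procedure

Fix locations $\mathbf s=(s^1,\dots,s^r)$ with $0\le s^1<\dots<s^r\le1$. Suppose that $\phi_i$ takes values in a known compact set $K\subset\mathbb R^p$. Let $\mu_{\mathbf s}$ be the law of $(\phi_i(s^1),\dots,\phi_i(s^r))$, and write $\mu(G)=\int G\,d\mu$. For $\vartheta=(\vartheta_1,\dots,\vartheta_r)\in K^r$, put
$$F(\vartheta,x)=\{f(\vartheta_l,\tau_j(x))\}_{l\le r,\,j\le k}\in\mathbb R^{rk},\qquad d=rp,\qquad D=rk+v .$$
The criterion $r(p-k)\le v$ is the inequality $d\le D$.

The procedure has two steps. In the first step, we average each curve $y_{i,j}$ over the $\lceil M^{2\alpha/(2\alpha+1)}\rceil$ grid points nearest to $s^l$, where $\alpha$ is the exponent in Assumption 3.3. The averages form a vector $\hat Y_i\in\mathbb R^{rk}$.

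In the second step, we fit a distribution to these vectors. Let $\Phi$ be the feature map of the Matérn kernel $(1+|z-z'|)e^{-|z-z'|}$ on $\mathbb R^D$, with values in its reproducing kernel Hilbert space $\mathcal H$. We take $\hat\mu_{\mathbf s}$ to be a measurable minimizer, over probability measures $\mu$ on $K^r$, of
$$\Delta_n(\mu)=\Big\|\frac1n\sum_{i=1}^n\Big\{\Phi(\hat Y_i,x_i)-\int\Phi(F(\vartheta,x_i),x_i)\,d\mu(\vartheta)\Big\}\Big\|_{\mathcal H}. \tag{3}$$
This is a maximum mean discrepancy criterion of the kind used for regression in [1]. Its square is a convex quadratic function of $\mu$. It uses neither the design density nor the error law, and no individual random effect is estimated.

### 2.2. Fixed effects and covariance

We define $\hat\beta(s)$ as the mean of $\hat\mu_s$. For $s<s'$, we define $\hat\Sigma^b(s,s')$ as the cross-covariance matrix of $\vartheta_1$ and $\vartheta_2$ under $\hat\mu_{(s,s')}$, and set $\hat\Sigma^b(s',s)=\hat\Sigma^b(s,s')^\top$. Principal components are estimated from the integral operator with kernel $\hat\Sigma^b$.

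## 3. Asymptotic properties

The following assumptions are in force throughout. We take $n,M\ge2$.

**Assumption 3.1.** The link $f$ is real analytic on $\Omega\times\mathcal T$, where $\Omega\subset\mathbb R^p$ is open and $\mathcal T$ is an open interval. For $\phi\ne\phi'$ in $\Omega$ and $a\in\mathbb R^p\setminus\{0\}$, each of the functions
$$t\mapsto f(\phi,t)-f(\phi',t),\qquad t\mapsto a^\top\nabla_\phi f(\phi,t)$$
has at most $p-1$ zeros in $\mathcal T$, counted with multiplicity.

**Assumption 3.2.** The map $\tau:X\to\mathcal T^k$ is analytic near $X$, has rank $v$ at some point, and has no two identical components. The $x_i$ are recorded and have a density bounded away from zero on $X$.

**Assumption 3.3.** The set $K\subset\Omega$ is compact with nonempty interior. For given $\alpha\in(0,1]$ and $L>0$, the law of $\phi_i$ belongs to the class $\mathcal P$ of laws of continuous $K$-valued processes satisfying
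$$E|\phi(s)-\phi(s')|\le L|s-s'|^\alpha .$$

**Assumption 3.4.** Subjects are independent and identically distributed. Within a subject, $\phi_i$, $x_i$ and the array of errors are independent. The errors are centered, have variance at most $\sigma^2$, and are uncorrelated across grid points at each visit.

**Remark 3.1.** Assumption 3.1 is the Hermite form of the classical unisolvence property and is verified in Section 4.1. Assumption 3.3 replaces Gaussianity by boundedness, so our model neither contains nor is contained in that of [14]. The laws of the design and the errors are held fixed in all minimax statements. The errors may vanish identically.

Write
$$\delta_{n,M}=n^{-1/2}+M^{-\alpha/(2\alpha+1)},\qquad \mathcal R(G)=\inf_{\hat T}\sup_{\mathcal P}\big[E\{\hat T-\mu_{\mathbf s}(G)\}^2\big]^{1/2},$$
where $\hat T$ ranges over all estimators based on the full data. Let $d_W$ be the Wasserstein distance of order one. For a neighborhood $\mathcal U$ of $K^r$ in $\mathbb C^d$, let $\mathcal A(\mathcal U)$ be the set of holomorphic functions on $\mathcal U$ that are bounded by one and real at real points.

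**Theorem 3.1.** *Suppose that $r(p-k)\le v$, and fix $\mathcal U$.*

*(i) There are $\theta\in(0,1)$ and $C<\infty$ such that, for all $G\in\mathcal A(\mathcal U)$, all $\mathbf s$ and all laws in $\mathcal P$,*
$$\big[E\{\hat\mu_{\mathbf s}(G)-\mu_{\mathbf s}(G)\}^2\big]^{1/2}\le C\delta_{n,M}^{\theta}.$$

*(ii) For every $\theta\in(0,1)$ there is $\rho_0>0$ with the following property. If $K$ is replaced, in both $\mathcal P$ and (3), by a compact subset of diameter at most $\rho_0$, then (i) holds with this $\theta$.*

*(iii) Uniformly in $\mathbf s$ and over $\mathcal P$, $E\,d_W(\hat\mu_{\mathbf s},\mu_{\mathbf s})\le C/\log(n\wedge M)$.*

**Corollary 3.1.** *If $p-k\le v$, then $\|\hat\beta-\beta\|_{L^2}=O_p(\delta_{n,M}^\theta)$ for some $\theta>0$. If $2(p-k)\le v$, then $\|\hat\Sigma^b-\Sigma^b\|_{L^2}=O_p(\delta_{n,M}^\theta)$ for some $\theta>0$. In the latter case, each simple positive eigenvalue and, up to sign, its eigenfunction are estimated at the same rate.*

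We next turn to the converse. Given functions $g_1^0,\dots,g_r^0$ analytic near $K$ and any $\epsilon>0$, consider the perturbed features
$$g_l(\phi)=g_l^0(\phi)+\epsilon\sum_{\gamma\in\mathbb N_0^p}\xi_{l,\gamma}\frac{\phi^\gamma}{\gamma!}, \tag{4}$$
where the $\xi_{l,\gamma}$ are independent and uniform on $[-1,1]$. The features are known to the statistician. The random coefficients serve only to define "almost every".

**Theorem 3.2.** *Suppose that $r(p-k)>v$, so that $D<d$, and fix $\mathbf s$. For almost every choice of the coefficients in (4), all sufficiently large $n$ and every $M$,*
$$\mathcal R(g_1\otimes\cdots\otimes g_r)\ge\exp\{-C(\log n)^{D/d}\log\log n\}.$$
*For $r=2$, the same bound holds for estimating $\operatorname{cov}\{g_1(\phi(s^1)),g_2(\phi(s^2))\}$.*

**Corollary 3.2.** *Fix $\mathbf s$. The following statements are equivalent.*

*(a) For every $G$ analytic near $K^r$ there is $\gamma>0$ such that $\mathcal R(G)=O\{(n\wedge M)^{-\gamma}\}$.*

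*(b) $r(p-k)\le v$.*

**Remark 3.2.** Take $r=2$, $g_1^0=\phi_1$ and $g_2^0=\phi_2$. For small $\epsilon$, the functions $(g_1,g_2,\phi_3,\dots,\phi_p)$ parametrize the same family of curves near $K$. Hence, when $2(p-k)>v$, an entry of $\Sigma^b$ has no polynomial rate in parametrizations arbitrarily close to the given one.

The words "almost every" cannot be removed. For $f=\sum_a\phi_at^{a-1}$, the second moments of $\phi$ are the coefficients of the polynomial $E\{f(\phi(s),t)f(\phi(s'),t')\}$ in $(t,t')$. Two freely timed visits suffice for these particular moments, whatever $p$ is.

The next theorem separates the two regimes in which polynomial rates exist.

**Theorem 3.3.** *Fix $\mathbf s$.*

*(i) If $k\ge p$, then $\mathcal R(G)\le C\delta_{n,M}$ for every Lipschitz function $G$, with $C$ depending on $G$.*

*(ii) If $k<p$, then for every $\gamma>0$ there is an analytic function $g$ on $\Omega$ such that $\mathcal R(g^{\otimes r})\ge n^{-\gamma}$ for all large $n$ and every $M$. Moreover, the minimax risk for $\mu_{\mathbf s}$ under the loss $d_W$ is at least $c/\log n$ for all large $n$ and every $M$.*

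**Remark 3.3.** If $0<r(p-k)\le v$ and $M\ge n^c$ for some $c>0$, then $\hat\mu_{\mathbf s}$ attains the minimax Wasserstein rate $1/\log n$. In this regime the exponent in Theorem 3.1(i) must depend on $\mathcal U$. We do not determine its optimal value.

The least favorable processes in Theorems 3.2 and 3.3 have smooth paths, but their derivatives are bounded uniformly in $(n,M)$ only in mean. We do not know whether Theorem 3.2 holds for every link under uniform pathwise bounds. The last result shows that such bounds cannot improve the criterion for all links.

**Theorem 3.4.** *Let $f(\phi,t)=\sum_{a=1}^p\phi_at^{a-1}$, let $\tau$ be polynomial, and suppose that $r(p-k)>v$. Fix $\mathbf s$ and an integer $q\ge1$. There are two laws in $\mathcal P$, with path derivatives of orders $1,\dots,q$ bounded by $L$, that give the same distribution of the data for every $n$ and $M$ but different values of some moment $E\prod_l\phi(s^l)^{\gamma_l}$. For $r=2$, there are analytic parametrizations arbitrarily close to $\phi$ in which $\Sigma^b(s^1,s^2)$ is not identified.*

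## 4. Examples

### 4.1. Growth curves

A nonzero function $\sum_jP_j(t)e^{\kappa_jt}$, with real polynomials $P_j$ and distinct real $\kappa_j$, has at most $\sum_j(\deg P_j+1)-1$ real zeros counted with multiplicity [19, Part V]. Consider the modified Gompertz curve used in [14],
$$f(\phi,t)=\phi_1\exp(-\phi_2\phi_3^t+\phi_4t),\qquad \phi_1,\phi_2>0,\quad 0<\phi_3<1. \tag{5}$$
The difference of two distinct log-curves is a nonzero combination of $1,t,\phi_3^t,(\phi_3')^t$. A derivative of $\log f$ in a nonzero direction is a nonzero combination of $1,t,\phi_3^t,t\phi_3^t$. Both have at most three zeros, so Assumption 3.1 holds with $p=4$ and $\mathcal T=\mathbb R$.

The same argument covers the ordinary Gompertz curve and, after taking reciprocals, the logistic curve $\phi_1/(1+\phi_2\phi_3^t)$. It also covers sums of exponentials with nonzero amplitudes and strictly ordered rates.

### 4.2. Designs for white matter development

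Table 1 lists the smallest $k$ for which all analytic moments at $r$ locations have polynomial rates under model (5), with all four coefficients random.

**Table 1.** *Smallest number of visits for model (5).*

| Design | $v$ | $r=1$ | $r=2$ | $r=3$ | $r\ge4$ |
|---|---|---|---|---|---|
| Common schedule | 0 | 4 | 4 | 4 | 4 |
| Random entry age, fixed gaps | 1 | 3 | 4 | 4 | 4 |
| Random entry age, one random gap length | 2 | 2 | 3 | 4 | 4 |
| All times vary freely | $k$ | 2 | 3 | 3 | 4 |

Thus three scans per child support all analytic cross-covariances if the gap between scans varies among children, but not if it is fixed by protocol. For the three-parameter Gompertz and logistic curves, two freely timed scans suffice. These statements are asymptotic and do not describe accuracy at a particular sample size.

## Appendix

Constants $c,C>0$ may change from line to line. They never depend on $n$, $M$, the measure $\nu$, or the parameters $\omega$, $J$ and $N$ introduced below. We write $\|\cdot\|_{TV}$ for the total mass of the variation of a measure.

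### A.1. Proofs of supporting lemmas

For a signed measure $\nu$ on $K^r$, define
$$\Lambda_\nu(\lambda,x)=\int e^{i\lambda\cdot F(\vartheta,x)}d\nu(\vartheta),\qquad \|\nu\|_*=\Big\|E\int\Phi(F(\vartheta,x_1),x_1)\,d\nu(\vartheta)\Big\|_{\mathcal H}.$$
Put $\Psi(\vartheta;\lambda,x)=\lambda\cdot F(\vartheta,x)$. The first lemma verifies a form of the Bolker condition [18].

**Lemma A.1.** *If $r(p-k)\le v$, there are $\lambda^0\in\mathbb R^{rk}$ and an interior point $x^0$ of $X$ such that*
$$H(\vartheta)=\nabla_{(\lambda,x)}\Psi(\vartheta;\lambda^0,x^0)$$
*is an injective immersion of $\Omega^r$ into $\mathbb R^D$.*

*Proof.* By analyticity, there is an interior point $x^0$ at which $\tau$ has rank $v$ and the times $t_j=\tau_j(x^0)$ are distinct. Choose $v$ indices $j$ for which the vectors $\nabla\tau_j(x^0)$ are linearly independent. Among them choose disjoint sets $I_1,\dots,I_r$, each of size $(p-k)_+$. Put $\lambda^0_{l,j}=1(j\in I_l)$. Then
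$$H(\vartheta)=\Big(F(\vartheta,x^0),\ \sum_{l}\sum_{j\in I_l}\partial_tf(\vartheta_l,t_j)\nabla\tau_j(x^0)\Big).$$
If $H(\vartheta)=H(\vartheta')$, then $f(\vartheta_l,\cdot)-f(\vartheta'_l,\cdot)$ vanishes at every $t_j$, and to second order when $j\in I_l$. It has at least $p$ zeros, so $\vartheta_l=\vartheta_l'$.

If the differential of $H$ annihilates $(a_1,\dots,a_r)$, the same count applies to $a_l^\top\nabla_\phi f(\vartheta_l,\cdot)$ and gives $a_l=0$. $\square$

The next lemma inverts an analytic pseudodifferential operator by the method of Boutet de Monvel and Krée [6] and Sjöstrand [20]. We prove it in full because we need a version that is uniform over an arbitrary compact set.

**Lemma A.2.** *Let $Z\subset\mathbb R^D$ be compact and let $\mathcal V$ be a complex neighborhood of $Z$. Let $\varphi(z,\eta)=z\cdot\eta+R(z,\eta)$, where $R$ is real valued and analytic near $Z\times\{0\}$, with $R(z,0)=0$ and $\nabla_\eta R(z,0)=0$ for all $z$ near $Z$.*

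*For every sufficiently small $\eta_0>0$ there are $C,c_0>0$ with the following property. If $G$ is holomorphic and bounded by one on $\mathcal V$, and $\omega\ge1$, then there is a function $a$ on $\mathcal Q=[-\eta_0,\eta_0]^D$ such that $|a|\le C\omega^D$ and*
$$\sup_{z\in Z}\Big|G(z)-\int_{\mathcal Q}a(\eta)e^{i\omega\varphi(z,\eta)}d\eta\Big|\le Ce^{-c_0\omega}.$$

*Proof.* Let $Z_t$ be the open complex $t$-neighborhood of $Z$, with supremum norm $\|\cdot\|_t$. Fix $b>0$ so that $Z_{4b}\subset\mathcal V$ and $R$ is holomorphic on $Z_{4b}\times\{|\eta|<4b\}$, with $|\nabla_zR|\le C|\eta|^2$ and $|\nabla_\eta R|\le C|\eta|$ there. Since $R$ is real at real points,
$$|\operatorname{Im}R(z,\eta)|\le C(|\operatorname{Im}z||\eta|^2+|\operatorname{Im}\eta||\eta|). \tag{6}$$

Let $U=Z_b\cap\mathbb R^D$. For $B$ bounded and holomorphic on $Z_{2b}$ and $z\in Z$, define
$$TB(z)=\Big(\frac\omega{2\pi}\Big)^D\int_U\int_{\mathcal Q}e^{\omega S}B(w-i\eta)\,d\eta\,dw,$$
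where
$$S=i\varphi(z,\eta)-i\varphi(w-i\eta,\eta)=i(z-w)\cdot\eta-\eta\cdot\eta+i\{R(z,\eta)-R(w-i\eta,\eta)\}.$$
By (6), the real part of $-i\varphi(w-i\eta,\eta)$ is at most $-|\eta|^2+C|\eta|^3\le0$. Hence $TB$ has the form $\int_{\mathcal Q}a\,e^{i\omega\varphi}d\eta$ with $|a|\le C\omega^D\|B\|_{2b}$. It remains to find a bounded $B$ for which $TB$ is exponentially close to $G$.

*Step 1: reduction to a Gaussian integral.* Let $\eta\in\mathcal Q$ and let $y$ be real with $|y|\le\eta_0$. For small $\eta_0$, (6) shows that at the point $\eta+iy$,
$$\operatorname{Re}S\le-(z-w)\cdot y-|\eta|^2/2+C_0|y|^2,$$
where $C_0\ge1$ does not depend on $\eta_0$. Put $\kappa=\eta_0/(2\sqrt{C_0})$.

Fix $w$, and suppose that $(z-w)\cdot y\ge0$ and $|y|\le\kappa$. By Cauchy's theorem we may replace $\mathcal Q$ by $\mathcal Q+iy$. The error is an integral over $\partial\mathcal Q+i[0,1]y$, on which $\operatorname{Re}S\le-\eta_0^2/4$.

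If $|z-w|\ge\kappa$, take $y$ of length $\kappa/(2C_0)$ in the direction of $z-w$. Then $\operatorname{Re}S\le-\kappa^2/(4C_0)$ on the new contour.

If $|z-w|<\kappa$, take $y=(z-w)/2$ and put $u=y+i\eta$. The shifted variable $\eta+iy$ equals $i\bar u$, and the argument of $B$ equals $z-u$. Since $dw=2^Ddy$, we obtain
$$TB(z)=\Big(\frac\omega\pi\Big)^D\int_{\mathcal D}e^{-\omega|u|^2+\omega\mathcal E(z,u,\bar u)}B(z-u)\,du+O(e^{-c\omega})\|B\|_{2b}. \tag{7}$$
Here $du$ is Lebesgue measure on $\mathbb C^D$, $\mathcal D=\{|\operatorname{Re}u|<\kappa/2,\ \operatorname{Im}u\in\mathcal Q\}$, and
$$\mathcal E(z,u,u')=i\{R(z,iu')-R(z-u,iu')\}.$$
For $z\in Z_{3b}$ and $|u|,|u'|\le b$ we have $|\mathcal E|\le C_1|u||u'|^2$. Fix $b_1\le b$ with $C_1b_1\le1/2$. We take $\eta_0$ so small that $|u|\le b_1/2$ on $\mathcal D$.

*Step 2: expansion.* Define polynomials $P_j$ in $(u,u')$ by
$$\exp\{\omega\zeta^{-2}\mathcal E(z,\zeta u,\zeta u')\}B(z-\zeta u)=\sum_{j\ge0}\zeta^jP_j(u,u';\omega).$$
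Then $P_j$ has the parity of $j$, and $P_j(u,u';\omega)=\omega^{-j/2}P_j(\sqrt\omega u,\sqrt\omega u';1)$. Cauchy's inequality on $|\zeta|=b_1/|u|$ gives, for $z\in Z$ and all $u$,
$$|P_j(u,\bar u;\omega)|\le(|u|/b_1)^je^{\omega|u|^2/2}\|B\|_{2b}.$$

Set $\zeta=1$ and let $J\ge1$. On $\mathcal D$, the sum of $(|u|/b_1)^j$ over $j\ge2J$ is at most $2(|u|/b_1)^{2J}$. Outside $\mathcal D$ we have $|u|\ge\kappa/2$, so the sum over $j<2J$ is at most $2J(2|u|/\kappa)^{2J}$. We may therefore keep only the terms $j<2J$ in (7) and integrate them over all of $\mathbb C^D$, with error at most $(CJ/\omega)^J\|B\|_{2b}$. The odd terms integrate to zero, and $e^{-c\omega}\le\{J/(c\omega)\}^J$. Hence
$$\sup_Z\Big|TB-\sum_{j<J}\omega^{-j}A_jB\Big|\le(CJ/\omega)^J\|B\|_{2b}, \tag{8}$$
where
$$A_jB(z)=\pi^{-D}\int e^{-|u|^2}P_{2j}(u,\bar u;1)\,du .$$
Each $A_j$ is a differential operator with coefficients holomorphic on $Z_{3b}$, and $A_0$ is the identity.

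*Step 3: bounds for $A_j$.* Only monomials of equal degree in $u$ and $\bar u$ contribute to $A_j$. Its value is therefore unchanged if $(u,\bar u)$ is replaced by $(\varrho u,\bar u/\varrho)$ with $\varrho>0$.

Let $2b\le t-e<t\le3b$ and $z\in Z_{t-e}$. Take $\varrho=(e/b_1)^{1/2}$ and apply Cauchy's inequality on $|\zeta|=(eb_1)^{1/2}/|u|$. On this circle $|\zeta\varrho u|=e$, $|\zeta\bar u/\varrho|=b_1$ and $|\zeta^{-2}\mathcal E|\le|u|^2/2$. Thus
$$|P_{2j}(\varrho u,\bar u/\varrho;1)|\le\{|u|^2/(eb_1)\}^j\exp(|u|^2/2)\|B\|_t.$$
Integration gives
$$\|A_jB\|_{t'}\le\{Cj/(t-t')\}^j\|B\|_t,\qquad j\ge1,\quad 2b\le t'<t\le3b. \tag{9}$$

*Step 4: inversion.* Put $G_0=G$ and $G_j=-\sum_{l=1}^jA_lG_{j-l}$. Then $G_j$ is a signed sum of at most $2^j$ terms $A_{l_1}\cdots A_{l_m}G$ with $l_1+\dots+l_m=j$. Apply (9) to the factor $A_{l_i}$ with $t-t'=bl_i/j$. This gives $\|G_j\|_{2b}\le(Cj)^j$.

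Let $B=\sum_{j<J}\omega^{-j}G_j$, and apply (8) to $G_j$ with $J-j$ terms. By the recursion, the main terms add up to $G$. Hence
$$\sup_Z|TB-G|\le J(CJ/\omega)^J.$$
With $J=\lfloor c\omega\rfloor$ and $c$ small, the right side is at most $J\exp(-J)$, and $\|B\|_{2b}\le2$. If $J=0$, then $\omega$ is bounded and we take $a=0$. $\square$

**Lemma A.3.** *For every integer $q\ge1$ there is $C$ such that, whenever $\|\nu\|_{TV}\le2$,*
$$\|\Lambda_\nu(\lambda,\cdot)\|_{L^2(X)}\le C(1+|\lambda|)^C\|\nu\|_*^{q/(q+1)} .$$

*Proof.* The space $\mathcal H$ is the Sobolev space $H^{(D+3)/2}(\mathbb R^D)$ with an equivalent norm [22, Corollary 10.13]. Fix an integer $j\ge(D+3)/2$ and write $\Lambda=\Lambda_\nu(\lambda,\cdot)$. Extend $\Lambda$ from $X$ to $\mathbb R^v$ by a bounded $H^j$ extension operator. Let $\chi$ be smooth, compactly supported and equal to one on $F(K^r\times X)$.

Apply the reproducing property to the real and imaginary parts of $\chi(y)e^{i\lambda\cdot y}\overline{\Lambda(x)}$. This gives
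$$c\|\Lambda\|_{L^2(X)}^2\le E|\Lambda(x_1)|^2\le C(1+|\lambda|)^j\|\Lambda\|_{H^j(X)}\|\nu\|_* .$$
Differentiation under the integral sign gives $\|\Lambda\|_{H^{jq}(X)}\le C(1+|\lambda|)^{jq}$. By interpolation,
$$\|\Lambda\|_{H^j(X)}\le C(1+|\lambda|)^j\|\Lambda\|_{L^2(X)}^{1-1/q}.$$
The two displays prove the claim. $\square$

**Lemma A.4.** *Suppose that $r(p-k)\le v$, and fix $\mathcal U$. There are $\theta\in(0,1)$ and $C$ such that*
$$|\nu(G)|\le C\|\nu\|_*^\theta$$
*for all $G\in\mathcal A(\mathcal U)$ and all signed measures $\nu$ on $K^r$ with $\|\nu\|_{TV}\le2$. Any given $\theta<1$ is admissible for measures on $(K')^r$, provided that $K'\subset K$ has sufficiently small diameter.*

*Proof.* Let $H$ be as in Lemma A.1 and put $Z=H(K^r)$. On a relatively compact neighborhood of $K^r$, the map $H$ is an analytic embedding. Normal projection onto its image therefore yields an analytic map $\Pi$, defined near $Z$, such that $\Pi\circ H$ is the identity on $K^r$.

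Put $\Psi_0=\Psi(\cdot;\lambda^0,x^0)$ and
$$R(z,\eta)=\Psi(\Pi z;(\lambda^0,x^0)+\eta)-\Psi_0(\Pi z)-\eta\cdot H(\Pi z).$$
This function satisfies the hypotheses of Lemma A.2, and on $K^r$,
$$\Psi(\vartheta;(\lambda^0,x^0)+\eta)=\Psi_0(\vartheta)+\varphi(H(\vartheta),\eta).$$

Define the entire function $h(\omega)=\int e^{i\omega\Psi_0}G\,d\nu$. Apply Lemma A.2 to $G\circ\Pi$, multiply by $e^{i\omega\Psi_0}$, and integrate with respect to $\nu$. Write $\eta=(\eta',\eta'')$ and take $\eta_0$ so small that $x^0+\eta''\in X$. For $\omega\ge1$, Lemma A.3 gives
$$\begin{aligned}|h(\omega)|&\le Ce^{-c_0\omega}+C\omega^D\int_{\mathcal Q}|\Lambda_\nu(\omega(\lambda^0+\eta'),x^0+\eta'')|\,d\eta\\&\le Ce^{-c_0\omega}+C\omega^C\|\nu\|_*^{q/(q+1)} .\end{aligned}$$

It suffices to treat small $\|\nu\|_*$. Fix $\kappa\in(0,1)$, take $q>1/\kappa$, and put $\ell=(1-\kappa)\log(1/\|\nu\|_*)$. If $\|\nu\|_*=0$, let $\ell$ be arbitrarily large. Since $|h|$ is even and bounded on the real line,
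$$|h(\omega)|\le C_2\exp\{-\min(c_0|\omega|,\ell)\},\qquad -\ell^2\le\omega\le\ell^2, \tag{10}$$
for a constant $C_2\ge2$.

We now transfer this bound to $\omega=0$. Suppose that $|\Psi_0-\psi_0|\le\rho$ on the support of $\nu$, for a real constant $\psi_0$. Then $h_1(\omega)=C_2^{-1}e^{-i\omega\psi_0}h(\omega)$ satisfies $|h_1(\omega)|\le e^{\rho|\operatorname{Im}\omega|}$. In each half-plane, $\log|h_1|-\rho|\operatorname{Im}\omega|$ is subharmonic and nonpositive. It is therefore bounded by the Poisson integral of its boundary values.

Also, $\log|h_1(0)|$ is at most the mean of $\log|h_1|$ on the circle of radius $A\ell$, for any $A>0$. Combining the two inequalities gives
$$\log|h_1(0)|\le\frac{2\rho A\ell}\pi+\int_{\mathbb R}\log|h_1(A\ell y)|\,\varpi(y)\,dy,$$
where
$$\varpi(y)=\frac1{\pi^2}\int_0^\pi\frac{\sin t\,dt}{1-2y\cos t+y^2}=\frac1{\pi^2y}\log\Big|\frac{1+y}{1-y}\Big|$$
is a probability density. Use (10) for $|y|\le\ell/A$ and $|h_1|\le1$ elsewhere. As $\ell\to\infty$, uniformly in $\nu$ and $G$,
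$$\ell^{-1}\log|h_1(0)|\le-\Theta(A)+o(1),\qquad \Theta(A)=\int\min(c_0A|y|,1)\varpi(y)\,dy-\frac{2\rho A}\pi .$$

Since $\varpi(y)\ge2/(\pi y)^2$ for $|y|>1$, we have $\int|y|\varpi(y)\,dy=\infty$. Thus $\Theta(A)/A\to\infty$ as $A\downarrow0$, and $\Theta(A)>0$ for some $A$. As $h(0)=\nu(G)$, the first assertion follows with any positive $\theta<(1-\kappa)\Theta(A)$.

For measures on $(K')^r$ we may keep the same $c_0$ and take $\rho\le C\operatorname{diam}K'$. Choosing $\kappa$ small, then $A$ large, and then $\rho$ small makes $(1-\kappa)\Theta(A)$ arbitrarily close to one. $\square$

We now prepare the lower bounds, for which $k<p$. To allow coinciding visit times, we use divided differences in $t$:
$$\tilde F_1(\phi,x)=\{f(\phi,\cdot)[\tau_1(x),\dots,\tau_j(x)]\}_{j\le k},\qquad \tilde F(\vartheta,x)=\{\tilde F_1(\vartheta_l,x)\}_{l\le r}.$$
These maps are analytic by the Hermite–Genocchi formula. By Newton's interpolation formula, $F$ is a function of $(\tilde F,x)$.

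Fix $t_*\in\mathcal T$ outside the compact set of possible visit times, and put $u(\phi)=f(\phi,t_*)$. By Assumption 3.1, any $p$ Hermite interpolation conditions are linearly independent on the span of the $\partial_{\phi_a}f(\phi,\cdot)$. Since $k+1\le p$, both $(\tilde F_1(\cdot,x),u)$ and $\tilde F(\cdot,x)$ are submersions for every $x\in X$.

**Lemma A.5.** *Fix $\mathbf s$, and let $Q\subset K$ be a sufficiently small closed cube. Let $W$ be a function on $Q^r$ with $|W|\le1$ that integrates to zero in each variable $\vartheta_l$. Suppose that, for every $x\in X$, the image of $W\,d\vartheta$ under $\tilde F(\cdot,x)$ has total variation norm at most $|Q|^r/(4n)$.*

*Then for every $M$ there are two laws in $\mathcal P$, with $\mu_{\mathbf s}$ equal to $\mu_\pm=|Q|^{-r}(1\pm W)\,d\vartheta$, whose data distributions are within total variation distance $1/2$. Consequently, the minimax risk for any functional of $\mu_{\mathbf s}$, under any metric loss, is at least a quarter of the distance between its values at $\mu_+$ and $\mu_-$.*

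*Proof.* Draw $\vartheta$ from $\mu_\pm$. Independently, draw $U_l$ uniformly from the middle third of $(s^l,s^{l+1})$ for $l<r$. Let $\Upsilon$ be a smooth distribution function of a law on $[0,1]$, and put
$$\phi(s)=\vartheta_1+\sum_{l<r}(\vartheta_{l+1}-\vartheta_l)\Upsilon\{(s-U_l)/\eta\}.$$
For small $\eta>0$ this path stays in $Q$ and satisfies $\phi(s^l)=\vartheta_l$. The densities of the $U_l$ are bounded, so $E|\phi'(s)|\le C\operatorname{diam}Q$ with $C$ independent of $\eta$. For small $Q$ both laws belong to $\mathcal P$.

Choose $\eta$ so small that, with probability at least $3/4$, no grid point lies in an interval $[U_l,U_l+\eta]$ of any subject. On this event the data are a function of the $n$ copies of $(\tilde F(\vartheta,x),x)$, the $U_l$ and the errors. The laws of one copy differ by at most $1/(4n)$ in total variation distance. The total distance is thus at most $1/4+1/4$. The last assertion is Le Cam's two-point inequality. $\square$

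Let $Q'$ be the cube concentric with $Q$ and half its size. By [12, Theorem 1.4.2], there are $\chi_N\in C_c^\infty(Q)$ with $0\le\chi_N\le1$ and $\chi_N=1$ on $Q'$ that satisfy the bound
$$|\partial^\gamma W|\le(CN)^{|\gamma|}\qquad\text{for }|\gamma|\le N \tag{11}$$
with $W=\chi_N$. For a vector field $V$, write $V^*W=-\operatorname{div}(WV)$.

**Lemma A.6.** *Let $V$ range over vector fields that are holomorphic and uniformly bounded on a fixed complex neighborhood of a closed cube. There is $C_*$ such that $|(V^*)^NW|\le(C_*N)^N$ on the cube whenever $W$ satisfies (11).*

*Proof.* The value of $(V^*)^NW$ at a point depends only on the Taylor polynomial of $W$ of degree $N$ there. By (11), this polynomial is bounded by $e^{CN}$ on a complex polydisc of fixed radius $c$. Apply Cauchy's inequality $N$ times, reducing the radius by $c/N$ each time. Each application of $V^*$ costs a factor of at most $CN$. $\square$

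We apply this lemma to $V=\mathcal J^\top(\mathcal J\mathcal J^\top)^{-1}\mathbf e$, where $\mathcal J$ is the Jacobian of one of the two submersions above and $\mathbf e$ is a unit vector. By compactness, its hypothesis holds uniformly in $x$ and $\mathbf e$.

### A.2. Proof of Theorem 3.1 and Corollary 3.1

The feature map satisfies $\|\Phi(z)\|_{\mathcal H}=1$ and $\|\Phi(z)-\Phi(z')\|_{\mathcal H}\le|z-z'|$. Let $Y_i=F((\phi_i(s^l))_l,x_i)$. Assumptions 3.3 and 3.4 give
$$E(|\hat Y_i-Y_i|\mid x_i)\le CM^{-\alpha/(2\alpha+1)},\qquad E(|\hat Y_i-Y_i|^2\mid x_i)\le C. \tag{12}$$
If $\hat Y_i$ is replaced by $Y_i$ and $\mu=\mu_{\mathbf s}$, the summands in (3) are independent, centered and bounded. Together with (12), this yields $E\Delta_n(\mu_{\mathbf s})^2\le C\delta_{n,M}^2$.

Next put
$$S_n=\sup_{\vartheta\in K^r}\Big\|\frac1n\sum_i\Phi(F(\vartheta,x_i),x_i)-E\Phi(F(\vartheta,x_1),x_1)\Big\|_{\mathcal H}.$$
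For fixed $\vartheta$, the norm has mean at most $n^{-1/2}$. By McDiarmid's inequality, it exceeds its mean by $t$ with probability at most $e^{-nt^2/2}$. It is also Lipschitz in $\vartheta$. A union bound over a net of mesh $1/n$ gives $ES_n^2\le C\log n/n$.

Let $\nu=\hat\mu_{\mathbf s}-\mu_{\mathbf s}$. Since $\hat\mu_{\mathbf s}$ minimizes $\Delta_n$, the triangle inequality gives $\|\nu\|_*\le2\Delta_n(\mu_{\mathbf s})+2S_n$. Hence, for every $\kappa\in(0,1)$,
$$E\|\nu\|_*^2\le C_\kappa\delta_{n,M}^{2(1-\kappa)} .$$
Lemma A.4 and Jensen's inequality prove (i) and (ii).

For (iii), take a 1-Lipschitz function on $K^r$ that vanishes at a fixed point. It extends to a periodic function with fixed periods, whose supremum and Lipschitz constant are at most $C$. By Jackson's theorem, the extension is within $C/J$ of a trigonometric polynomial of degree $J$. This polynomial is bounded by $e^{CJ}$ on a fixed bounded $\mathcal U$. Kantorovich duality and Lemma A.4 now give
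$$d_W(\hat\mu_{\mathbf s},\mu_{\mathbf s})\le C/J+Ce^{CJ}\|\nu\|_*^\theta .$$
Taking $J=\lceil c\log(n\wedge M)\rceil$ with $c$ small proves (iii).

For the corollary, apply (i) to the coordinates and their products, and integrate over the locations. The spectral statements follow from the standard perturbation bounds for compact self-adjoint operators; see [5, Chapter 4]. $\square$

### A.3. Proof of Theorem 3.2 and Corollary 3.2

The construction compares dimensions, in the spirit of the instability arguments of Mandache [17] and Koch, Rüland and Salo [13]. Let $N$ be large and put $J=\lceil C_3N^{D/d}\rceil$, with $C_3$ chosen below. Since $D<d$, we have $J\le N$ for large $N$.

Let $\mathcal W$ be the space of real trigonometric polynomials $w$ on $\mathbb R^p$ with period cell $Q'$, degree at most $J$ in each coordinate, and $\int\chi_Nw=0$. The tensor power $\mathcal W^{\otimes r}$ has dimension at least $J^d$.

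For $w\in\mathcal W^{\otimes r}$ with $\sup|w|=1$, put $W=\chi_N^{\otimes r}w$ and $d\nu=W\,d\vartheta$. Then $W$ integrates to zero in each $\vartheta_l$. By Bernstein's inequality it satisfies (11), with a constant independent of $C_3$.

*Step 1: a nearly invisible perturbation.* Let
$$\tilde\Lambda(\lambda,x)=\int e^{i\lambda\cdot\tilde F(\vartheta,x)}d\nu(\vartheta).$$
Integrate by parts $N$ times along a field $V$ with $V(\lambda\cdot\tilde F)=|\lambda|$. Lemma A.6 gives
$$|\tilde\Lambda(\lambda,x)|\le C(C_*N/|\lambda|)^N. \tag{13}$$

The function $(\eta,x)\mapsto\tilde\Lambda(N\eta,x)$ is holomorphic and bounded by $e^{C_4N}$ on a fixed complex neighborhood of $\{|\eta|\le eC_*\}\times X\subset\mathbb R^D$. Cover this compact set by finitely many balls whose threefold dilates lie in that neighborhood. Require all Taylor coefficients of order less than $(C_4+1)N$ to vanish at each center.

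These requirements are at most $CN^D$ homogeneous real linear conditions on $w$. For large $C_3$ they have a nonzero solution, which we normalize so that $\sup|w|=1$. The Schwarz lemma then gives
$$|\tilde\Lambda(\lambda,x)|\le e^{C_4N}3^{-(C_4+1)N}\le e^{-N},\qquad |\lambda|\le eC_*N,\quad x\in X .$$
Together with (13), this yields $\int|\tilde\Lambda(\lambda,x)|\,d\lambda\le CN^{rk}e^{-N}$.

The image of $\nu$ under $\tilde F(\cdot,x)$ is supported in a fixed compact set. By Fourier inversion, its total variation norm is at most $Ce^{-N/2}$, uniformly in $x$.

*Step 2: a large moment.* The polynomial $w$ has at most $(2J+1)^d$ Fourier coefficients and supremum one. Hence
$$\nu(w)\ge\int_{(Q')^r}w^2\ge cJ^{-d}.$$
Expand $w$ in its Taylor series at the origin and use Bernstein's inequality. We obtain
$$\sum_{\gamma\in\mathbb N_0^d}(CJ)^{|\gamma|}\frac{|\nu(\vartheta^\gamma)|}{\gamma!}\ge cJ^{-d}.$$
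For a large constant $C'$, the terms with $|\gamma|>C'J$ contribute at most $e^{-J}$. Therefore some $\gamma=(\gamma_1,\dots,\gamma_r)$ satisfies
$$|\nu(\vartheta^\gamma)|/\gamma!\ge e^{-CJ\log J}.$$

*Step 3: almost every feature.* Condition on all coefficients in (4) except $\xi_{1,\gamma_1},\dots,\xi_{r,\gamma_r}$. Then $\nu(g_1\otimes\cdots\otimes g_r)$ is affine in each of these $r$ variables. The coefficient of their product is $a=\epsilon^r\nu(\vartheta^\gamma)/\gamma!$.

For $\xi$ uniform on $[-1,1]$ and real $A,B$, we have $\operatorname{pr}(|A\xi+B|<t|A|)\le t$. Induction on $r$ gives
$$\operatorname{pr}\{|\nu(g_1\otimes\cdots\otimes g_r)|<t^r|a|\}\le rt .$$
Take $t=N^{-2}$. By the Borel–Cantelli lemma, almost surely,
$$|\nu(g_1\otimes\cdots\otimes g_r)|\ge e^{-CJ\log J}\qquad\text{for all large }N .$$

Finally, put $N=\lceil4\log n\rceil$. By Step 1, Lemma A.5 applies for large $n$ and gives the stated bound. For $r=2$, the measures $\mu_\pm$ have identical marginals. Their covariances therefore differ by the same amount as their product moments.

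Corollary 3.2 follows from this bound with $M=n$ and from Theorem 3.1(i). $\square$

### A.4. Proof of Theorem 3.3

*Proof of (i).* Choose a closed cube $X_0\subset X$ of positive probability on which the visit times are distinct. For $x\in X_0$, the map $F(\cdot,x)$ is an injective immersion. By compactness,
$$|F(\vartheta,x)-F(\vartheta',x)|\ge c|\vartheta-\vartheta'|,\qquad\vartheta,\vartheta'\in K^r,\quad x\in X_0.$$
For each of the $n_0$ subjects with $x_i\in X_0$, let $\hat\vartheta_i$ minimize $|\hat Y_i-F(\vartheta,x_i)|$ over $K^r$. Its error is at most $2|\hat Y_i-Y_i|/c$.

Use the average of the $G(\hat\vartheta_i)$ as the estimator, or zero if $n_0=0$. By (12), its mean squared error given the design is at most $C\{(n_0\vee1)^{-1}+M^{-2\alpha/(2\alpha+1)}\}$. Since $n_0$ is binomial, $E(n_0\vee1)^{-1}\le C/n$. $\square$

*Proof of (ii).* Recall that $u(\phi)=f(\phi,t_*)$. Take a field $V$ on $Q$ with $V\tilde F_1=0$ and $Vu=1$. Let $J$ be a large power of two and put $N=\lfloor J/(2eC_*)\rfloor$. Let $\psi$ be smooth with $|\psi|\le1$, and let $|\omega|\ge J/2$. Integration by parts and Lemma A.6 give
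$$\Big|\int\psi(\tilde F_1)e^{i\omega u}\chi_N\,d\phi\Big|\le C(C_*N/|\omega|)^N\le Ce^{-c_1J}. \tag{14}$$

Put $W_0=\frac12\chi_N\{\cos(Ju)-a_J\}$, with $a_J$ chosen so that $\int W_0=0$. By (14), $a_J=O(e^{-c_1J})$. The same bound shows that the image of $W_0^{\otimes r}d\vartheta$ under $\tilde F(\cdot,x)$ has total variation norm $O(e^{-c_1J})$. Taking $\psi=1$ in (14), we also obtain
$$\int W_0\cos(Ju)\ge c,\qquad\Big|\int W_0\cos(J'u)\Big|\le Ce^{-c_1J}\quad(0\le J'\le J/2). \tag{15}$$

For $0<\kappa<c_1$, the function
$$g=\sum_{j\ge0}e^{-\kappa2^j}\cos(2^ju)$$
is analytic on $\Omega$. By (15), for large $J$,
$$\int W_0g\ge ce^{-\kappa J}-Ce^{-c_1J}-Ce^{-2\kappa J}\ge c'e^{-\kappa J}.$$
Choose $J$ with $2\log n\le c_1J<4\log n$. Lemma A.5 applies with $W=W_0^{\otimes r}$ and gives $\mathcal R(g^{\otimes r})\ge cn^{-4r\kappa/c_1}$. Taking $\kappa$ small proves the first assertion.

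The function $\prod_l\cos\{Ju(\vartheta_l)\}$ has Lipschitz constant at most $CJ$ on $Q^r$. Thus (15) gives $d_W(\mu_+,\mu_-)\ge c/J$, which proves the second assertion. $\square$

### A.5. Proof of Theorem 3.4

We use the algebraic obstruction familiar from linear tomography; see [24]. Here $\lambda\cdot F(\vartheta,x)=\Xi(\lambda,x)\cdot\vartheta$ for a polynomial map $\Xi:\mathbb R^D\to\mathbb R^d$. Since $D<d$, a nonzero real polynomial $P$ satisfies $P\circ\Xi=0$. Since $\Xi$ is linear in $\lambda$, we may take $P$ homogeneous.

Let $Q\subset K$ be a small cube and let $\chi\in C_c^\infty(Q^r)$ be real and nonzero. Put
$$W=c\,P(\partial)\,\partial_{\vartheta_{1,1}}\cdots\partial_{\vartheta_{r,1}}\chi,$$
with $c>0$ so small that $|W|\le1$. The function $W$ is nonzero and integrates to zero in each $\vartheta_l$. Its Fourier transform vanishes on the range of $\Xi$. Hence $\mu_\pm=|Q|^{-r}(1\pm W)\,d\vartheta$ have the same image under $F(\cdot,x)$ for every $x$. By the Weierstrass theorem, they differ in the integral of some monomial $\prod_l\vartheta_l^{\gamma_l}$.

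Take a smooth nonnegative partition of unity $\pi_1,\dots,\pi_r$ on $[0,1]$ with $\pi_l(s^l)=1$, and put $\phi(s)=\sum_l\pi_l(s)\vartheta_l$. Its derivatives of orders $1,\dots,q$ are bounded by $C\operatorname{diam}Q\le L$. By linearity of $f$, the noiseless curves at all visits are functions of $F(\vartheta,x)$. The data therefore have the same law under $\mu_+$ and $\mu_-$.

For $r=2$, replace the first two coordinates by $\phi_1+\epsilon\phi^{\gamma_1}$ and $\phi_2+\epsilon\phi^{\gamma_2}$. For small $\epsilon$ this is an analytic change of parameters near $K$. The difference between the two cross-covariances of these coordinates is a quadratic polynomial in $\epsilon$ with nonzero leading coefficient. It is nonzero for all sufficiently small $\epsilon\ne0$. $\square$
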